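# Global Least Cost Treatment for Water Quality Management: Approximation Schemes for Totally Positive Covering and Packing Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of meeting water quality goals at least cost when the polluters have non-convex treatment costs. The costs are separable and piecewise linear, with fixed charges, economies of scale and indivisible units all allowed. The transfer matrix is assumed non-negative and totally positive of order two, as it is in the finite section model of a one-dimensional estuary.

For every fixed ε > 0, we give a polynomial time algorithm that meets every goal exactly at a cost within a factor 1 + ε of the global minimum. The number of constraints, the rank of the matrix and the range of its entries are unrestricted. The same holds for the corresponding packing problem with finitely many options per polluter, and for any fixed number of such matrices with a common column order. For regional plants and pipes whose designs are the paths of a given layered network, we obtain at most the optimal cost with a fixed relative tolerance on the constraints.

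## CONCLUSIONS AND RECOMMENDATIONS

With an arbitrary transfer matrix, least cost treatment contains the set covering problem and cannot be approximated within any constant factor unless P = NP. The ordering of sections along an estuary removes this obstacle. One inequality on the 2 × 2 minors is enough for an approximation scheme.

The result is one of complexity theory. The degree of our polynomial is far too large for practical computation. It must grow as ε decreases, even for two sections, unless FPT = W[1].

We recommend two further problems. One is to meet the goals exactly when pipes and regional plants are also being chosen. The other is to let the transfer coefficients depend on the piped flows. Neither is solved here.

## I. INTRODUCTION

Graves, Whinston and Hatfield [1] planned treatment for the Delaware Estuary by a local method. They observed that non-convex costs made their answer depend on the order in which variables were introduced, and they recommended the development of a global approach. We give one that rests on a property of the transfer coefficients.

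Number the sections $i=1,\dots,m$ and the polluters $j=1,\dots,n$ downstream. Let $x_j$ be the waste removed by polluter $j$, let $a_{ij}\ge0$ be the gain in dissolved oxygen in section $i$ per unit removed, and let $b_i$ be the required gain. The problem of treatment at the polluter is

$$\text{minimize }\sum_j c_j(x_j)\qquad\text{subject to } Ax\ge b. \tag{1}$$

The pairs (removal, cost) available to a polluter form a finite union of points and closed line segments in the non-negative quadrant, including the origin. All data are rational, $N$ is their length in bits, and OPT is the minimum in (1).

A non-negative matrix is *totally positive of order two* (TP2) if

$$a_{ij}\,a_{i'j'}\ \ge\ a_{ij'}\,a_{i'j}\qquad (i<i',\ j<j'). \tag{2}$$

A *$p$-fold TP2 matrix* consists of $p$ given TP2 blocks placed one above another, with the same column order. The blocks may describe different seasons or different measures of quality.

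**Least Cost Theorem.** *Let $A$ be $p$-fold TP2 and let $0<\varepsilon\le1$. In time $(N/\varepsilon)^{O(p^2/\varepsilon^2)}$, a deterministic algorithm either finds that (1) is infeasible or returns $x$ with $Ax\ge b$ and cost at most $(1+\varepsilon)\,\mathrm{OPT}$.*

The convex case of (1) is the linear program of Thomann and Marks [3]. Liebman and Lynn [4] applied dynamic programming to a stream, in which waste acts only downstream.

For a fixed number of constraints, approximation schemes are due to Frieze and Clarke [5] and, with continuous variables, to Grobben, Moura and Yaman [6]. Their exponents grow with $m$. A single row is TP2, so our hypothesis includes every non-negative matrix with a fixed number of rows.

For covering programs with unrestricted $m$, the general guarantees are logarithmic [7, 8], and this cannot be avoided [9]. Constant factors are known for several geometric classes [10]. Grandoni, Mömke and Wiese [11] gave a scheme for packing when each column is constant on an interval of rows and zero elsewhere. That class neither contains nor is contained in ours. We know of no earlier scheme under (2) alone.

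The main difficulty is exact feasibility. An optimal plan may meet a goal with nothing to spare and may depend on minute contributions from distant polluters. The polluters it uses may also be at their limits, so its removals cannot be scaled up.

Section II shows that any plan can be enlarged at small cost to create a margin with the following property. Seen from any one section, the plan lies within a constant multiple of that section's margin from a member of a short list computed in advance. Section III turns such margins into a dynamic program with polynomially many states. Section IV combines the two results. The remaining sections treat the estuary model, regional plants, a lower bound and discharge licenses.

## II. MATHEMATICAL DEVELOPMENT

In this section and the next, $A$ is a single TP2 matrix with positive entries. Then (2) says that $a_{ij}/a_{hj}$ is non-decreasing in $j$ when $i\ge h$. In particular, if $y\ge0$ is supported on columns $j\ge t$ and $i\ge h$, then

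$$(Ay)_i\ \ge\ (Ay)_h\,\frac{a_{it}}{a_{ht}}. \tag{3}$$

The same inequality holds if $y$ is supported on columns $j\le t$ and $i\le h$.

For the present we regard the columns as indivisible *items*. Item $e$ has *price* $c_e>0$ and *size* $a_{ie}$ in row $i$. For a set $B$ of items, $c(B)$ and $a_i(B)$ denote the totals. Throughout, $K$ is a positive integer.

We need three lemmas. The first is a weighted counterpart of a coloring theorem of Keszegh and Pálvölgyi [12], and we include a direct proof.

**Covering Lemma.** *Let $z_e\ge0$ be weights. Suppose that for each row $i$ of a set $I$, the items of size at least $s_i$ have total weight at least 1. Then the support of $z$ contains a set $D$ with $c(D)\le2\sum_e c_ez_e$ and $\max_{e\in D}a_{ie}\ge s_i$ for all $i\in I$.*

Proof: The *depth* of $e$ in row $i$ is the weight of the items strictly larger than $e$ in that row. Let $h<i<h'$. By (2), an item larger than $e$ in row $i$ is also larger in row $h$ or in row $h'$. So the depth in row $i$ is at most the sum of the depths in rows $h$ and $h'$.

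Let $I_e$ be the smallest interval containing all rows where $e$ has depth below $1/2$. On $I_e$ its depth is below 1, and hence $a_{ie}\ge s_i$ for $i\in I\cap I_e$.

In each row of $I$, the items of depth below $1/2$ have weight at least $1/2$. Thus $2z$ is a fractional cover of $I$ by the intervals $I_e$. Interval matrices are totally unimodular, so there is an integral cover, within the support, of no greater price. ∎

The second lemma allows purchases made for different rows to share one budget.

**Bundle Lemma.** *Let $U$ be a set of items. For each row $i$ of a set $I$, let $B_i$ be a non-empty set of items, put $M_i=a_i(B_i)$, and let $W_i\subseteq U$ satisfy*

$$KM_i\le a_i(W_i)\le 3KM_i .$$

*Suppose that the ratio $a_{ie}/c_e$ of every item of $B_i$ is at least that of every item of $W_i$. Then some union $D$ of sets $B_i$ has $c(D)\le4c(U)/K$ and $a_i(D)\ge2^{-13}M_i$ for all $i\in I$.*

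Proof: Let $\mu_i$ be a median item of $B_i$, weighted by size in row $i$. Put

$$\ell_i(r)=M_i\,a_{r\mu_i}/a_{i\mu_i}.$$

Then $\ell_i(i)=M_i$, and (3) gives $a_r(B_i)\ge\ell_i(r)/2$ for every row $r$. The ratio of any two functions $\ell_i$ is monotone in $r$.

We select rows in two passes.

1. Go through $I$ in increasing order. *Mark* its first row. Thereafter mark $r$ if $\ell_u(r)\le M_r/256$, where $u$ is the row most recently marked.
2. Go through the marked rows in decreasing order. *Keep* the last marked row. Thereafter keep $u$ if $\ell_v(u)\le M_u/16$, where $v$ is the row most recently kept.

Let $D$ be the union of the sets $B_v$ of the kept rows.

Let $u<u^+$ be consecutive marked rows, and let $v$ be the first kept row with $v\ge u^+$. Then

$$\ell_u(u^+)\le M_{u^+}/256\le \ell_v(u^+)/16. \tag{4}$$

If $u$ is not kept, we also have $\ell_u(u)\le16\ell_v(u)$, so $\ell_u\le16\ell_v$ on all of $[u,u^+]$. Every $r\in I$ has $\ell_u(r)\ge M_r/256$ for the last marked $u\le r$. Hence some kept $v$ has $\ell_v(r)\ge2^{-12}M_r$, and $a_r(D)\ge2^{-13}M_r$.

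If $u$ is kept, then $\ell_u/\ell_v$ is at least 16 at $u$ and, by (4), at most $1/16$ at $u^+$. This ratio is therefore non-increasing. So consecutive kept rows $u<v$ satisfy

$$\mu_u<\mu_v,\qquad \ell_u(v)\le M_v/16,\qquad \ell_v(u)\le M_u/16.$$

Write $y_u(e)=a_{ue}/M_u$. By (2),

$$y_v(e)\le y_u(e)/16\ \text{ if } e\le\mu_u,\qquad y_u(e)\le y_v(e)/16\ \text{ if } e\ge\mu_v. \tag{5}$$

Assign $e\in U$ to the first kept row $u$ with $e\in W_u$ and $e\le\mu_u$. Assign it also to the last kept row $u$ with $e\in W_u$ and $e>\mu_u$. Either row may fail to exist.

Let $v$ be kept. An item of $W_v$ not assigned to $v$ lies in $W_u$ for a kept row $u$ some $\tau\ge1$ steps away, where iterating (5) gives $y_v(e)\le16^{-\tau}y_u(e)$. Such items have total size in row $v$ at most

$$2\cdot 3KM_v\sum_{\tau\ge1}16^{-\tau}\le KM_v/2.$$

The items assigned to $v$ thus have size at least $KM_v/2$. By the hypothesis on ratios, their price is at least $Kc(B_v)/2$. Each item is assigned at most twice, so $c(D)\le4c(U)/K$. ∎

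The third lemma is the reason for a polynomial running time. There will be about $\log n$ price classes, and we can afford only a bounded number of guesses per class.

Consider a list of at most $n$ items. Each item has a class in $\{0,\dots,\kappa-1\}$, and each class has a strict ranking unrelated to the order of the list. Call a subset $T$ *admissible* if

(i) within each class, every member of $T$ outranks every non-member;

(ii) for every non-member of class $l$, the sum of $2^{\text{class}}$ over the members preceding it is less than $K2^{l+1}$.

**Counting Lemma.** *There are at most $(n+1)(16K+8)^\kappa$ admissible sets. They can be listed in time polynomial in this bound.*

Proof: We encode $T$. For an initial segment $B$ of the list, let $n_k(B)$ count its members of class $k$. If $B$ contains all non-members of class $k$, then by (i) the pair $B$, $n_k(B)$ determines $T$ in class $k$.

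Let $E_l$ be the shortest initial segment with $2K$ members of class at least $l$, or the whole list if there is none. The segments $E_l$ increase with $l$. By (ii), $E_l$ contains every non-member of class at most $l$.

Let $\lambda(k)$ be the largest $\lambda\in[k,\kappa-1]$ such that

$$n_k(E_l)\ge K2^{l+1-k}\qquad\text{for all } k<l\le\lambda.$$

For such an $l$, take the shortest initial segment with $K2^{l+1-k}$ members of class $k$. By (ii) it contains all non-members of class $l$. It lies within $E_l$, so it has at most $2K$ members of class $l$. Consequently, once class $k$ is known, each class $l$ with $k<l\le\lambda(k)$ is specified by one of $2K+1$ numbers.

Put $k_0=\kappa$. While $k_s>0$, let $k_{s+1}$ be the least $k$ with $\lambda(k)\ge k_s-1$. The sequence is strictly decreasing. The code first records this sequence, in one of at most $2^\kappa$ ways.

Suppose all classes at least $k_s$ are known, so that $E_{k_s}$ is known. Put $k=k_{s+1}$ and record $n_k(E_{k_s})$. This determines class $k$. Then specify the classes between $k$ and $k_s$ as above.

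For $s=0$, the recorded number has at most $n+1$ values. For $s\ge1$, the minimality of $k_s$ gives $k_s\le\lambda(k)+1<k_{s-1}$. The maximality of $\lambda(k)$ then gives

$$n_k(E_{k_s})\le n_k(E_{\lambda(k)+1})<K2^{\lambda(k)+2-k}\le K2^{k_{s-1}-k_{s+1}}.$$

The last exponents sum to at most $2\kappa$. The number of codes is therefore at most $2^\kappa(n+1)4^\kappa(2K+1)^\kappa$.

Admissibility is preserved when all classes below a given one are deleted. We may thus list the admissible sets by adding one class at a time, from the highest down, testing at most $n+1$ extensions of each set found. ∎

**Margin Theorem.** *Let $n$ items have prices in $[1,2^\kappa)$. There is a family $\mathcal R$ of at most $m(n+1)^{O(K)}(16K+8)^{2\kappa}$ sets, computable in time polynomial in this bound and the input length, with the following property. For every set $U$ there is a set $D$, disjoint from $U$, such that*

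$$c(D)\le \frac{18\,c(U)}{K},\qquad \min_{\rho\in\mathcal R}a_i(U\,\triangle\,\rho)\le 2^{15}K\,a_i(D)\quad\text{for every row } i. \tag{6}$$

Proof: Let $S$ be the complement of $U$. Class $k$ consists of the items with prices in $[2^k,2^{k+1})$. For an interval $J$ of items, write $\nu(J)=c(U\cap J)$. We construct $D=D_1\cup D_2\cup D_3$ inside $S$.

*Step 1: Separated pairs.* Call items $e<f$ of $S$ *separated* if

$$K\max(c_e,c_f)\le\nu([e,f]).$$

We find $D_1$, with $c(D_1)\le6c(U)/K$, such that

$$\max_{g\in D_1}a_{ig}\ge\min(a_{ie},a_{if})\quad\text{for all rows } i \text{ and all separated } e,f. \tag{7}$$

If no pair is separated, take $D_1$ empty.

We first note a fact about two non-empty sets of items, one entirely to the left of the other. Let $L(i)$ and $R(i)$ be the largest sizes in row $i$ of the left and right sets. Then two of their items suffice to reach $\min(L(i),R(i))$ in every row.

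To see this, take the first row with $R\ge L$ and the right item attaining $R$ there. By (2), it is at least as large as every left item from that row on. Take also the left item attaining $L$ in the preceding row, or in the last row if $R<L$ throughout. It is at least as large as every right item up to that row. If $R\ge L$ in the first row, this second item is unnecessary.

Now let $s_i$ be the largest value of the right side of (7) in row $i$. Let $J_i$ be an interval $[e,f]$, minimal under inclusion, whose ends are separated and attain $s_i$. As in the Vitali covering argument, examine these intervals in decreasing order of $\nu$, and retain each that is disjoint from those already retained.

For each retained $J$, put its two ends in $D_1$. At each of the two cuts just outside $J$, apply the fact above to the items of $S$ of price at most $\nu(J)/K$ on the two sides of the cut. Add the resulting items, or nothing if one side is empty. In all we add at most six items of price at most $\nu(J)/K$. Hence $c(D_1)\le 6c(U)/K$.

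Every $J_i$ meets a retained $J_h=[e,f]$ with $\nu(J_h)\ge\nu(J_i)$. There are three cases.

- If $J_i=J_h$, its ends are in $D_1$.
- If $J_i\not\subseteq J_h$, its ends lie on opposite sides of one of the two cuts and have prices at most $\nu(J_h)/K$. An item added at that cut reaches $s_i$.
- If $J_i\subsetneq J_h$, the minimality of $J_h$ gives an end $g$ of $J_i$ with $a_{hg}<\min(a_{he},a_{hf})$. Since $e\le g\le f$, (2) gives $s_i\le a_{ig}\le\max(a_{ie},a_{if})$.

This proves (7).

*Step 2: Overtaken items.* Say that $u\in U$ is *overtaken* in row $i$ if some item of $S$ in the same class is at least as large there.

An item to the right of $u$ overtakes it on a final segment of the rows. Among these items, choose one with the longest segment. Make the corresponding choice on the left. Call the chosen items, at most two, the *guards* of $u$. Whenever $u$ is overtaken, a guard overtakes it.

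Let $z_e$ be the number of items guarded by $e$, divided by $K$. A guard of $u$ has price less than $2c_u$, so $\sum c_ez_e\le4c(U)/K$. Apply the Covering Lemma to the rows with at least $K$ overtaken items, using the $K$-th largest of their sizes as the threshold. This yields $D_2$, with $c(D_2)\le8c(U)/K$.

Let $\theta_i$ be the largest size in row $i$ of an item of $D_1\cup D_2$, or zero if that set is empty. Call an item *large* in row $i$ if its size exceeds $\theta_i$, and *small* otherwise. In each row, no two large items are separated, and fewer than $K$ large items are overtaken.

*Step 3: Describing the large items.* Fix a row. If no item of $S$ is large, every large item belongs to $U$. Otherwise let $q$ be a cheapest large item of $S$. Any other large $e\in S$ is not separated from $q$, so the items of $U$ between $q$ and $e$ have total price less than $Kc_e$.

Set aside the large overtaken items. Arrange the other large items, apart from $q$, in two lists running outward from $q$. Rank each class by size, breaking ties by index. In each list, the members of $U$ satisfy (i) because none is overtaken. They satisfy (ii) by the preceding paragraph.

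The large items of $U$ are therefore specified exactly by $i$, $\theta_i$, $q$, fewer than $K$ named items, and two admissible sets.

*Step 4: Describing the small items.* Order the small items of row $i$ by decreasing $a_{ie}/c_e$, breaking ties by index. For an initial segment $P$, let $B=P\setminus U$, and let $W$ be the set of small items of $U$ outside $P$.

Take the longest $P$ with $Ka_i(B)\le a_i(W)$. Denote its sets by $B_i$ and $W_i$, and put $M_i=a_i(B_i)$. Either $P$ is the whole list, or adding one item of size at most $\theta_i$ reverses the inequality. In both cases,

$$KM_i\le a_i(W_i)\le K(M_i+\theta_i)+\theta_i. \tag{8}$$

The rows with $M_i>\theta_i$ meet the hypotheses of the Bundle Lemma. It supplies $D_3$, with $c(D_3)\le4c(U)/K$. In every row we now have $\theta_i\le a_i(D)$ and $M_i\le2^{13}a_i(D)$.

Let $\rho$ consist of $P$ and the large items of $U$. By (8),

$$a_i(U\triangle\rho)=M_i+a_i(W_i)\le(K+1)(M_i+\theta_i)\le2^{15}K\,a_i(D).$$

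Finally, form $\mathcal R$ by trying every choice of the data in Step 3 and every initial segment in Step 4. There are at most $n+1$ choices for each of $\theta_i$, $q$ and $P$. The Counting Lemma bounds and lists the admissible sets. This enumeration does not involve $U$. ∎

## III. GENERATION OF THE STATES OF THE DYNAMIC PROGRAM

Let $A_t$ be column $t$ of $A$. A *certificate* for $x$ is a sequence of vectors $v_0,\dots,v_n$ with

$$v_0\le0,\qquad v_t\le v_{t-1}+A_tx_t\quad(1\le t\le n),\qquad v_n\ge b. \tag{9}$$

Any $x$ with a certificate satisfies $Ax\ge b$. If the $x_t$ range over finite menus and the $v_t$ over a finite family, finding the cheapest certified $x$ is a shortest path problem.

The rounding of states in such a program goes back to Ibarra and Kim [13]. Here we must round $m$ coordinates using a number of parameters independent of $m$. Write $\|y\|_i=\sum_j a_{ij}|y_j|$.

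**State Theorem.** *Given $A$, $b$, a finite family $\mathcal R$ of rational vectors and integers $C,Z\ge2$, there is a family $\mathcal V$ of at most $|\mathcal R|^2(mnC\log_2 Z)^{O(C)}$ vectors, computable in time polynomial in this bound and the input length, with the following property. Let $d\ge0$ and $\sigma=Ad$, where either $d=0$ or $1/Z\le\sigma_i\le Z$ for all $i$. If*

$$Ax\ge b+\sigma,\qquad \min_{\rho\in\mathcal R}\|x-\rho\|_i\le C\sigma_i\quad\text{for every } i, \tag{10}$$

*then $x$ has a certificate in $\mathcal V$. The entries of $x$ and $b$ may have either sign.*

Proof: A *sketch* is a vector whose $i$-th entry is

$$\sum_{j\in J}a_{ij}\rho_j+\omega\sum_{u\in Q}n_u\,\frac{a_{iu}}{a_{hu}}.$$

Its parameters are:

- a vector $\rho\in\mathcal R$ and an initial or final segment $J$ of the columns;
- a row $h$ and a power of two $\omega\in[1/(512nZ),Z]$;
- a set $Q$ of at most $2100C$ columns, with integers $|n_u|\le2100Cn$.

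Let $\mathcal V$ consist of the vectors that equal $b$ minus a sketch on an initial segment of the rows, and a second sketch on the remaining rows. It has the stated size.

Put $P_t(i)=\sum_{j\le t}a_{ij}x_j$. If $d=0$, then $x\in\mathcal R$ and the $P_t$ themselves form a certificate. Assume $d\ne0$.

*Step 1: Rounding from one row.* Fix a row $h$, a column $t$ and a vector $z$ with $\|z\|_h\le C\sigma_h$. For $i\ge h$, the function $\varphi_i(j)=a_{ij}/a_{hj}$ is non-decreasing.

Divide columns $1,\dots,t$ greedily into maximal consecutive groups, each of which is a single column or has $\sum a_{hj}|z_j|\le\sigma_h/256$. Any two consecutive groups together exceed this bound, so there are at most $512C+1$ groups.

Choose a power of two $\omega$ with $\sigma_h/(512n)<\omega\le\sigma_h/(256n)$. For $j$ in the group $[u,u']$, put

$$w_j(i)=\omega\left\lfloor \frac{a_{hj}z_j}{\omega}\right\rfloor\cdot\begin{cases}\varphi_i(u),&z_j\ge0,\\ \varphi_i(u'),&z_j<0.\end{cases}$$

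For $i\ge h$ we have

$$0\le a_{ij}z_j-w_j(i)\le a_{hj}|z_j|\bigl(\varphi_i(u')-\varphi_i(u)\bigr)+\omega\varphi_i(t).$$

The differences $\varphi_i(u')-\varphi_i(u)$ vanish for single columns, and their sum over the groups is at most $\varphi_i(t)$. Therefore

$$\sum_{j\le t}\bigl(a_{ij}z_j-w_j(i)\bigr)\le\frac{\sigma_h}{128}\cdot\frac{a_{it}}{a_{ht}}. \tag{11}$$

*Step 2: Moving downstream.* Let $\mu(i)$ be the least $t$ with $\sum_{j\le t}a_{ij}d_j\ge\sigma_i/2$. By (2), $\mu$ is non-decreasing. The columns strictly on either side of $\mu(i)$ contribute at most half of $\sigma_i$. We use only these two properties.

We construct sketches $L_t$ such that, whenever $t<\mu(i)$,

$$P_t(i)-\sigma_i/2\le L_t(i)\le P_t(i),\qquad L_t(i)\le L_{t-1}(i)+a_{it}x_t\quad(t\ge1). \tag{12}$$

Put $t_0=0$. Let $h_s$ be the first row with $\mu(h_s)>t_{s-1}$, and stop if there is none. Let $t_s$ be the first column at which the cumulative contribution to $\sigma_{h_s}$ reaches three quarters. In row $h_s$, the columns in $(t_{s-1},t_s]$ contribute at least $\sigma_{h_s}/4$, and so do the columns $j\ge t_s$.

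Define

$$F_s(i)=\sum_{j\le t_s}a_{ij}d_j,\qquad \psi_s(i)=\sigma_{h_s}\frac{a_{it_s}}{a_{h_st_s}}.$$

By (3), $\psi_s(i)\le4\sigma_i$ for $i\ge h_s$. Using (3) again, with $h=h_{s+1}$ and $i\ge h$,

$$F_{s+1}(i)-F_s(i)\ge\frac{\sigma_h}{4}\cdot\frac{a_{it_s}}{a_{ht_s}}\ge\frac{\psi_s(h)}{16}\cdot\frac{a_{it_s}}{a_{ht_s}}=\frac{\psi_s(i)}{16}. \tag{13}$$

For stage $s$, take the vector $\rho$ given by (10) in row $h_s$. Apply Step 1, with row $h_s$ and column $t_s$, to $x-\rho$ and to $-d/4$. Call the results $w_j$ and $\bar w_j$. For $t_{s-1}\le t<t_s$, put

$$L_t(i)=\sum_{j\le t}\bigl(a_{ij}\rho_j+w_j(i)\bigr)+\sum_{j\le t_s}\bar w_j(i).$$

This is a sketch. By (11), for $i\ge h_s$,

$$P_t(i)-\frac{F_s(i)}4-\frac{\psi_s(i)}{64}\ \le\ L_t(i)\ \le\ P_t(i)-\frac{F_s(i)}4. \tag{14}$$

Every row with $\mu(i)>t$ has $i\ge h_s$. Since $F_s(i)\le\sigma_i$ and $\psi_s(i)\le4\sigma_i$, the first part of (12) follows.

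Within a stage, the second part follows from $a_{it}\rho_t+w_t(i)\le a_{it}x_t$. At a change of stage, $t=t_s$, relations (13) and (14) give

$$L_t(i)\le P_t(i)-\frac{F_{s+1}(i)}4\le P_t(i)-\frac{F_s(i)}4-\frac{\psi_s(i)}{64}\le L_{t-1}(i)+a_{it}x_t.$$

*Step 3: Joining the two directions.* Reversing both the rows and the columns preserves (2). Write $P'_t(i)=\sum_{j>t}a_{ij}x_j$. Step 2 then supplies sketches $L'_t$ such that, whenever $t\ge\mu(i)$,

$$P'_t(i)-\sigma_i/2\le L'_t(i)\le P'_t(i),\qquad L'_t(i)\le L'_{t+1}(i)+a_{i,t+1}x_{t+1}\quad(t<n).$$

Put $v_t(i)=L_t(i)$ if $t<\mu(i)$, and $v_t(i)=b_i-L'_t(i)$ otherwise. Since $\mu$ is monotone, $v_t\in\mathcal V$.

All of (9) follows at once, except the step $t=\mu(i)$ in row $i$. There (10) gives

$$v_t(i)\le b_i-P'_t(i)+\sigma_i/2\le P_t(i)-\sigma_i/2\le v_{t-1}(i)+a_{it}x_t.\qquad ∎$$

## IV. DEVELOPMENT OF THE LEAST COST SOLUTION

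### Zero coefficients

Suppose each variable has a finite menu of non-negative values, and clear denominators so that all data are integers. Treat each TP2 block on its non-zero columns only. At other columns its state is left unchanged.

For $0<\eta<1$, the matrix $G=(\eta^{|i-i'|})$ is TP2. Products of TP2 matrices are TP2 by the Cauchy–Binet formula. Thus, for a block $A$, the matrix $GA$ is positive and TP2, and $GA\ge A$.

An $\eta$ of polynomial length makes every entry of $(GA-A)x$ less than $1/2$ for all choices from the menus. By integrality, $Ax\ge b$ is then equivalent to $GAx\ge b$. Likewise $Ax\le H$ is equivalent to $GAx\le H+1/2$. We may therefore assume that the blocks are positive.

### Proof of the Least Cost Theorem

We may take $1/\varepsilon$ to be an integer. Feasibility is tested with the largest removals, and the case OPT $=0$ with the largest removals of zero cost.

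Otherwise, OPT is the value of a linear program obtained by fixing one segment for each polluter. Its logarithm is thus polynomially bounded in absolute value. We try all powers of two $\Gamma$ in this range and keep the cheapest feasible answer. Consider the trial with $\Gamma\le\mathrm{OPT}<2\Gamma$.

*Menus.* Define budgets $\gamma_k=(\varepsilon\Gamma/n)(1+\varepsilon)^k$, from $k=0$ up to the first that exceeds $2\Gamma$. Let $o_{jk}$ be the largest removal that polluter $j$ can achieve within budget $\gamma_k$. These removals form its menu.

Fix an optimal plan. Let $k_j$ be the least index whose budget covers the expenditure of polluter $j$, and put $\bar x_j=o_{jk_j}$. Then $A\bar x\ge b$ and

$$\sum_j\gamma_{k_j}\le(1+2\varepsilon)\,\mathrm{OPT}.$$

The menus are finite, so we may make the blocks positive as above.

*Items.* For each positive increment $o_{jk}-o_{j,k-1}$, create an item $(j,k)$ with price $\gamma_k$ and sizes $a_{ij}(o_{jk}-o_{j,k-1})$. Order the items by $j$. Repeating and scaling columns preserves (2). The prices differ by a factor of at most $4n/\varepsilon$, so we may take $\kappa=O(\log(2n/\varepsilon))$.

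Let $U$ consist of the items with $k\le k_j$. Summing geometric series gives

$$c(U)\le(1+1/\varepsilon)\sum_j\gamma_{k_j}\le 6\,\mathrm{OPT}/\varepsilon.$$

*The margin.* Apply the Margin Theorem to each block with $K=108p/\varepsilon^2$. The union $D$ of the resulting sets has $c(D)\le\varepsilon\,\mathrm{OPT}$.

Define $x_j=o_{jk}$, where $k$ is the largest index with $(j,k)\in D$. If there is none, put $x_j=\bar x_j$. This is a choice from the menus, and its cost is at most $(1+3\varepsilon)\mathrm{OPT}$.

Put $d=x-\bar x$ and $\sigma=Ad$. Then $Ax\ge b+\sigma$. Moreover $d_j$ is at least the sum of the increments of polluter $j$ that lie in $D$, so $\sigma_i\ge a_i(D)$.

*The certificate.* Convert each set in the family $\mathcal R$ of a block into a vector, whose $j$-th entry is $o_{j0}$ plus the increments of polluter $j$ in that set. These vectors need not be choices from the menus. By (6), each row has such a vector $\rho$ with

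$$\|x-\rho\|_i\le\|d\|_i+\|\bar x-\rho\|_i\le(1+2^{15}K)\sigma_i.$$

The State Theorem applies to each block, with $C=1+2^{15}K$ and a bound $Z$ of polynomial length determined by the menus.

*The algorithm.* Construct the families $\mathcal R$ and $\mathcal V$ for each block. They do not depend on the unknown optimal plan. Form a layered network whose nodes hold one state for each block. Its arcs in layer $t$ are the choices for polluter $t$ that satisfy (9) in every block, each carrying the cost of that choice. Find a shortest path subject to the end conditions of (9).

Every such path gives a feasible plan, and one of them gives $x$. The cost found is therefore at most $(1+3\varepsilon)\mathrm{OPT}$.

Each family has $(N/\varepsilon)^{O(K)}$ members, so the time is $(N/\varepsilon)^{O(pK)}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## V. DERIVATION OF THE ESTUARY PROBLEM

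### The transfer matrix

In Thomann's finite section model [2], steady loads $y$, concentrations $\xi$ of biochemical oxygen demand (BOD) and oxygen deficits $\zeta$ satisfy

$$T_1\xi=y,\qquad T_2\zeta=\Lambda\xi.$$

Here $\Lambda$ is non-negative and diagonal. The matrices $T_1,T_2$ are tridiagonal, since a section exchanges water only with its neighbors.

We make two physical assumptions. The off-diagonal entries are non-positive, as with upstream differencing. The diagonals are positive and strictly dominant by columns, as follows from conservation of mass with positive decay and reaeration.

Under these assumptions the transfer matrix $T_2^{-1}\Lambda T_1^{-1}$ is TP2. This is classical [14], and the argument is short. Gaussian elimination factors each $T_l$ into a positive diagonal matrix and two unit bidiagonal matrices with non-positive off-diagonal entries. Its inverse is then a product of a positive diagonal matrix and matrices that differ from the identity by one non-negative entry next to the diagonal. Each factor is TP2.

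Giving each polluter the column of its section preserves (2). The Least Cost Theorem thus applies with arbitrary variation of flow, dispersion and reaction rates along the estuary. The matrix should be computed exactly from the model, since rounding its entries can destroy (2).

### Regional plants and pipes

Suppose a fixed number of mains run along the banks, with flow and BOD measured in whole units. Between consecutive sites, record the direction, flow and BOD of each main as a node. An arc at site $j$ represents a decision consistent with the material balances: treatment at the source, construction and operation of a plant, and a discharge $y_j$. It carries the cost of that decision and of the next length of pipe.

Designs are then paths in a layered network. Its size is polynomial in the number of sites and the numbers of units, and its costs may have any shape. Pipes can increase the discharge at a site, so we state the goals as $Ay\le H$, where $H$ gives the allowable deficits.

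**Regional Theorem.** *Let the designs be the paths through an explicitly given network with $n$ layers of arcs, each arc of layer $j$ having a cost and a discharge $y_j\ge0$. Let $A$ be $p$-fold TP2, let $1/\delta\ge2$ be an integer, and suppose some design satisfies $Ay\le H$. In time $(N/\delta)^{O(p/\delta)}$, one can find a design with $Ay\le(1+\delta)H$ that costs no more than the cheapest design with $Ay\le H$. Here $N$ includes the size of the network.*

Proof: First suppose the blocks are positive. For an optimal design $y$, condition (10) holds with

$$x=-y,\quad d=\delta y,\quad b=-(1+\delta)H,\quad \mathcal R=\{0\},\quad C=1/\delta.$$

Find a shortest path in the product of the design network and the state networks.

For general blocks, make the data integral and use the perturbation of Section IV, with errors below $\delta/4$ and with $H+\delta/4$ in place of $H$. The answer satisfies $Ay<(1+\delta)H+\delta$. Since the entries of $Ay$ and $(1+\delta)H$ are multiples of $\delta$, it satisfies $Ay\le(1+\delta)H$. ∎

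## VI. A SMALL SCALE PROBLEM

The three-section example of [1, Table 5] has the transfer matrix

$$10^{-6}\begin{pmatrix}10.96&5.328&2.214\\10.47&9.817&4.854\\8.421&9.431&9.108\end{pmatrix}.$$

The ratios of the second row to the first are about $0.96,\ 1.84,\ 2.19$. Those of the third row to the second are about $0.80,\ 0.96,\ 1.88$. Both sequences increase, so the matrix is TP2.

Two sections already show that the degree of the polynomial must depend on $\varepsilon$. We adapt the reduction of Kulik and Shachnai [15].

Deciding whether exactly $q$ of the positive integers $s_1\ge\dots\ge s_n$ sum to $T$ is W[1]-hard with parameter $q$ [16]. Choose $Y>s_1$. Let column $j$ be $(s_j,\ Y-s_j)$, and let $b=(T,\ qY-T)$. This matrix is TP2. Each polluter either does nothing or removes one unit at unit cost.

Adding the constraints shows that a feasible plan costs at least $q$. Cost $q$ is attainable exactly when the required subset exists. An approximation with $\varepsilon=1/(2q)$ therefore decides the question. Hence no algorithm for (1) with these matrices achieves ratio $1+\varepsilon$ in time $f(\varepsilon)N^{O(1)}$, for computable $f$, unless FPT = W[1].

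## VII. ECONOMIC CONSIDERATIONS

The report [1] proposes discharge licenses and cautions that pricing arguments require convexity. Licenses can be allocated nearly optimally without it.

**License Theorem.** *Let each polluter have a finite menu of non-negative pairs (discharge, value), including $(0,0)$. Let $A$ be $p$-fold TP2, $H\ge0$ and $0<\varepsilon<1$. In time $(N/\varepsilon)^{O(p^2/\varepsilon)}$, one can find discharges with $Ay\le H$ whose total value is at least $1-\varepsilon$ times the maximum.*

Proof: Make the blocks positive, and put $K=\lceil6p/\varepsilon\rceil$. Take an optimal $y^*$ with no positive discharge of zero value. Regard each positive discharge as an item, with sizes $a_{ij}y^*_j$ and price equal to its value. Let $U$ be the set of these items in a given block.

If $|U|\ge K$, apply the Covering Lemma with weights $1/K$, using the $K$-th largest size in each row as the threshold. This gives a set of price at most $2c(U)/K$. If $|U|<K$, take the empty set. Let $\theta_i$ be the largest size in this set, or zero if it is empty. Fewer than $K$ items exceed $\theta_i$.

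Order the remaining items by decreasing ratio of size to price. Split the list into an initial segment $B_i$ and a remainder $W_i$, with $B_i$ as long as possible subject to $Ka_i(B_i)\le a_i(W_i)$. Then (8) holds with $M_i=a_i(B_i)$. Apply the Bundle Lemma to the rows with $M_i>\theta_i$.

The union $D$ of all sets obtained, over all blocks, has at most a fraction $6p/K\le\varepsilon$ of the optimal value. In each row, all but fewer than $K$ items have total size at most $2^{15}Ka_i(D)$.

Cancel the licenses in $D$, obtaining $y$. Let $\mathcal R$ consist of the negatives of all choices from the menus with fewer than $K$ positive discharges. Then (10) holds with

$$x=-y,\quad d=y^*-y,\quad b=-H,\quad C=1+2^{15}K.$$

A path of greatest value through the state networks gives the required allocation. ∎

## APPENDIX A (Nomenclature)

| Symbol | Meaning |
|---|---|
| $A$, $p$ | transfer matrix; number of its TP2 blocks |
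| $x$, $b$ | removals; required gains |
| $y$, $H$ | discharges; allowable deficits |
| $U$, $D$ | items of a plan; items that provide its margin |
| $\sigma=Ad$ | margin in each section |
| $\mathcal R$, $\mathcal V$ | reference plans; states of the dynamic program |
| $K$, $\kappa$ | accuracy parameter; number of price classes |

## APPENDIX B (References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Federal Water Quality Administration, 16110 FPX 08/70, 1970.

[2] Thomann, R.V., *The Use of Systems Analysis to Describe the Time Variation of Dissolved Oxygen in a Tidal Stream*, dissertation, New York University, 1963.

[3] Thomann, R.V., and Marks, D.H., "Results from a Systems Analysis Approach to the Optimum Control of Estuarine Water Quality", Third International Conference on Water Pollution Research, Munich, 1966.

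[4] Liebman, J.C., and Lynn, W.R., "The Optimal Allocation of Stream Dissolved Oxygen", *Water Resources Research*, Vol. 2, 1966.

[5] Frieze, A.M., and Clarke, M.R.B., "Approximation Algorithms for the m-Dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses", *European J. Operational Research*, Vol. 15, 1984.

[6] Grobben, K., Moura, P.F.S., and Yaman, H., "Covering and Packing Mixed-Integer Linear Programs with a Fixed Number of Constraints: Approximation and Convex Hull", arXiv:2512.02571, 2025.

[7] Kolliopoulos, S.G., and Young, N.E., "Approximation Algorithms for Covering/Packing Integer Programs", *J. Computer and System Sciences*, Vol. 71, 2005.

[8] Chekuri, C., and Quanrud, K., "On Approximating (Sparse) Covering Integer Programs", *Proc. SODA*, 2019.

[9] Dinur, I., and Steurer, D., "Analytical Approach to Parallel Repetition", *Proc. STOC*, 2014.

[10] Chan, T.M., Grant, E., Könemann, J., and Sharpe, M., "Weighted Capacitated, Priority, and Geometric Set Cover via Improved Quasi-Uniform Sampling", *Proc. SODA*, 2012.

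[11] Grandoni, F., Mömke, T., and Wiese, A., "A PTAS for Unsplittable Flow on a Path", *Proc. STOC*, 2022.

[12] Keszegh, B., and Pálvölgyi, D., "An Abstract Approach to Polychromatic Coloring: Shallow Hitting Sets in ABA-Free Hypergraphs and Pseudohalfplanes", *J. Computational Geometry*, Vol. 10, 2019.

[13] Ibarra, O.H., and Kim, C.E., "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems", *J. ACM*, Vol. 22, 1975.

[14] Gantmacher, F.R., and Krein, M.G., *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea, 2002.

[15] Kulik, A., and Shachnai, H., "There Is No EPTAS for Two-Dimensional Knapsack", *Information Processing Letters*, Vol. 110, 2010.

[16] Downey, R.G., and Fellows, M.R., "Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]", *Theoretical Computer Science*, Vol. 141, 1995.
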